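# The Price of Replanning in Chance Constrained Linear Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a robot team that commits to tasks one robot at a time and re-solves its chance constrained assignment problem after each commitment. The team can abandon an optimal plan even though no data have changed, and we determine how much this costs. For independent Gaussian costs with nonnegative means, the value-at-risk of the executed assignment is at most √2 times that of the best assignment. This is tight for every team size $n\ge2$, whereas the two standard time-consistent remedies lose a factor $\sqrt n$. The best ratio of any deterministic policy that sees only the remaining problem is exactly $\sqrt{\varphi_n}$, where $\varphi_n$ is the $n$-step Fibonacci constant. It is attained by lowering the confidence level on an explicit schedule. For independent nonnegative costs with an exponential moment, the corresponding constants for entropic value-at-risk are $2$ and $\varphi_n$. For conditional value-at-risk (CVaR) with independent nonnegative costs, the worst ratio of replanning over all team sizes is exactly the CVaR of the Dickman distribution.**

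## I. Introduction

In the chance constrained linear assignment problem (CC-LAP), a robot team seeks the best total payoff or cost that it can guarantee with probability $p$. Yang and Chakraborty [1], building on [2], [3], solve the Gaussian case through a family of risk-averse assignment problems (RA-LAP) indexed by a parameter $\lambda$. For a suitable $\lambda$, the two problems share an optimal solution.

This correspondence breaks down during execution. Any part of an optimal RA-LAP solution is optimal for the robots and tasks that it involves. However, the suitable $\lambda$ depends on the variance of the whole team. After some robots are dispatched, the others carry less variance, and the same $p$ makes them more risk averse.

For example, let $p=0.95$. The first robot has a task with cost $\mathcal N(0,1)$. The second chooses between an independent $\mathcal N(0,1)$ cost and a sure cost of $1.6$. The optimal plan takes both random costs and guarantees a total of $2.33$. If the second robot re-solves its own problem, it compares $1.645$ with $1.6$ and switches. The guarantee becomes $3.24$, and the announced bound now holds with probability only $0.77$.

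A team that stores and enforces its first plan avoids this loss. But dispatchers often re-solve from the current state so that they can react to changes, and next-hop routing tables keep no history at all. This leads to our question: *How much of the guarantee can repeated replanning destroy, and what is the best policy that looks only at the remaining robots and tasks?*

The table lists the worst-case ratios that we prove, relative to the best fixed assignment. Costs are independent, policies are deterministic, $n\ge2$, and $1/2<p<1$. The number $\varphi_n$ is the positive root of $a^n=a^{n-1}+\dots+a+1$, and $D$ is a Dickman random variable.

| Costs | Criterion | Plain replanning | Best memoryless policy |
|---|---|---|---|
| Gaussian, nonnegative means | VaR | $\sqrt2$ | $\sqrt{\varphi_n}$ |
| Nonnegative, with an exponential moment | Entropic VaR | $2$ | $\varphi_n$ |
| Nonnegative, finite means | CVaR | $\mathrm{CVaR}_p(D)$ (supremum over $n$) | at most $18$ |
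| Nonnegative, log-concave | VaR | not determined | at most $4\varphi_n$ |
| Nonnegative, at most two values | VaR | unbounded | unbounded |

The first row is our main result. Although the plan may change at every step, the loss does not accumulate. Since $\varphi_n\to2$, plain replanning is asymptotically the best memoryless policy. As a corollary, Gaussian shortest path problems with positive means admit a single routing tree that is within $\sqrt2$ of optimal from every source.

### A. Other Related Work

Strotz [4] studied planners who revise their plans and planners who anticipate their own revisions. They are now called naive and sophisticated. The time inconsistency of VaR, CVaR and risk constraints is well known [5], [6]. The usual remedies are to nest one-step risk measures [7] or to add information about the past to the state [8].

The closest work is that of Rudloff, Street and Valladão [9], who define the gap between planned and implemented policies and compute it for a CVaR portfolio model. Iancu, Petrik and Subramanian [10] study the factor by which a time-consistent risk measure can approximate a static one on a scenario tree. Kleinberg and Oren [11] introduced worst-case cost ratios for present-biased planners on graphs, and we adopt their viewpoint. In their model a naive planner can lose an exponential factor [11], [12], while a sophisticated one loses at most the bias parameter [13]. Under chance constraints we find the opposite ranking. To our knowledge, no earlier work gives sharp worst-case ratios for replanning or for memoryless policies in the present model.

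## II. Formulations of the Replanning Problem

### A. Chance Constrained Assignment

There are $n$ robots $r_1,\dots,r_n$ and at least $n$ tasks. Each allowed robot-task pair $e$ has a random cost $X_e$, and these costs are independent. As in [1], some pairs may be forbidden. An assignment gives each robot a different task, and we assume that one exists. Payoffs are converted to costs by subtracting them from a fixed ceiling.

For a set $x$ of pairs, let $S_x=\sum_{e\in x}X_e$, with mean $\mu(x)$ and standard deviation $\sigma(x)$. Fix $p\in(1/2,1)$, and put $\varepsilon=1-p$ and $q=\ln(1/\varepsilon)$. CC-LAP minimizes the value-at-risk
$$\mathrm{VaR}_p(S_x)=\min\{s:\mathbb P(S_x\le s)\ge p\}.$$
For Gaussian costs, which may have variance zero, this equals $\mu(x)+C\sigma(x)$. Here $C=\Phi^{-1}(p)>0$, and $\Phi$ is the standard normal distribution function.

### B. Memoryless Policies

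The robots commit in the order $r_n,r_{n-1},\dots,r_1$. When $k$ robots remain, the *residual instance* $I_k$ consists of $r_1,\dots,r_k$, the free tasks, and their cost distributions. A *memoryless policy* is a deterministic rule that chooses the task of $r_k$ from $I_k$, $n$ and $p$, and leaves a feasible residual instance. We write $\hat x$ for the assignment that it executes. *Plain replanning* solves $I_k$ optimally, breaking ties arbitrarily, and executes the pair of $r_k$ in that solution.

Given a criterion and a class of distributions, the *ratio* of a policy is the least $\alpha$ such that $\hat x$ has value at most $\alpha\cdot\mathrm{OPT}$ on every instance with $n$ robots. Here OPT is the value of the best fixed assignment. Lower bounds may use fewer than $n$ robots, because we can add robots that commit first and have only a private task of cost zero.

### C. Connection to the Risk-Averse Formulation

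Let $K_\lambda(X)=\lambda^{-1}\ln\mathbb Ee^{\lambda X}$ be the certainty equivalent under exponential utility. It is nondecreasing in $\lambda$ and additive over independent costs, so minimizing it is a linear assignment problem. For Gaussian costs it equals $\mu+\lambda\sigma^2/2$, which is the RA-LAP objective up to the scaling of $\lambda$. Moreover,
$$\mu+C\sigma=\inf_{\lambda>0}\left[K_\lambda+C^2/(2\lambda)\right],$$
with minimizer $\lambda=C/\sigma$ when $\sigma>0$.

For other distributions, a search over $\lambda$ minimizes the *entropic value-at-risk* [14], [15],
$$\mathrm{EVaR}_p(S)=\inf_{\lambda>0}\left[K_\lambda(S)+q/\lambda\right].$$
This is an upper bound on both VaR and CVaR [15].

We treat two models together by introducing a risk budget $u\ge0$.

- *Gaussian model.* Costs are Gaussian with nonnegative means. Set $F_u(x)=\mu(x)+C\sqrt u\,\sigma(x)$ and $\gamma=1/2$.
- *Entropic model.* Costs are nonnegative, and $\mathbb Ee^{\lambda X_e}<\infty$ for some $\lambda>0$. Set $F_u(x)=\inf_{\lambda>0}[K_\lambda(S_x)+uq/\lambda]$ and $\gamma=1$.

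In both models the criterion is $F_1$. The value $F_u(x)$ is nonnegative and vanishes for $x=\emptyset$. It does not decrease when $u$ increases or pairs are added to $x$.

**Lemma 1:** In both models, for disjoint $x,y$ and $c\ge1$,
$$F_u(x\cup y)=\max_{u_1+u_2=u,\ u_i\ge0}\left[F_{u_1}(x)+F_{u_2}(y)\right],\tag{1}$$
$$F_{cu}(x)\le c^\gamma F_u(x).\tag{2}$$

*Proof:* Inequality (2) follows from $\mu\ge0$ in the first model and from $K_\lambda\ge0$ in the second. For Gaussian costs, (1) is the Cauchy–Schwarz inequality with its equality case, and it holds for means of any sign.

In the entropic model let $g_x(\tau)=\tau\ln\mathbb Ee^{S_x/\tau}$ for $\tau>0$. This function is convex, being the perspective of a convex function. It is also nonnegative, nonincreasing, and finite for large $\tau$. The domains of $g_x$ and $g_y$ thus share an interior point, and Fenchel's duality theorem [16, Theorem 31.1] gives
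$$\inf_\tau[g_x+g_y+uq\tau]=\max_{b\in\mathbb R}\Big\{\inf_\tau[g_x+b\tau]+\inf_\tau[g_y+(uq-b)\tau]\Big\}.$$
The expression in braces is $-\infty$ unless $0\le b\le uq$. Substituting $b=u_1q$ gives (1). ■

## III. Algorithm for Optimal Memoryless Replanning

Our algorithm replans with a risk budget that depends only on the number of remaining robots. We first bound its ratio and then prove a matching lower bound for all memoryless policies.

---
**Algorithm 1** Scheduled replanning

**Input:** an instance and budgets $0\le w_0\le w_1\le\dots\le w_n=1$.

**Output:** the executed assignment $\hat x$.

1. **for** $k=n,\dots,1$ **do**
2. &emsp;find an assignment of $I_k$ that minimizes $F_{w_k}$
3. &emsp;commit $r_k$ to its task in that assignment and discard the rest
4. **end for**
---

In the Gaussian model, line 2 is a CC-LAP with confidence level $\Phi(C\sqrt{w_k})$. Plain replanning is the schedule $w_k\equiv1$.

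A bound on $F_1$ alone does not survive the addition of another robot. The next proof therefore carries a bound for all budgets $u\in[0,1]$ at once.

**Lemma 2:** Suppose that $a\ge1$ and $1+w_{k-1}\le aw_k$ for $1\le k\le n$. Then Algorithm 1 has ratio at most $a^\gamma$ in both models.

*Proof:* Let $W_k$ be the minimum in line 2, with $W_0=0$. Let $\hat x_k$ be the part of $\hat x$ executed by $r_1,\dots,r_k$. We prove by induction that
$$F_u(\hat x_k)\le\big(1+(a-1)u\big)^\gamma\,W_k\qquad(0\le u\le1).\tag{3}$$
The case $k=0$ is trivial, and the case $k=n$, $u=1$ is the lemma.

Write the plan at step $k$ as $e\cup y$, where $e$ is the executed pair. Then $\hat x_k=e\cup\hat x_{k-1}$. Since $y$ is an assignment of $I_{k-1}$, we have $W_{k-1}\le F_{w_{k-1}}(y)$.

Fix $u_1+u_2=u$ with $u_1,u_2\ge0$. Put $A=1+(a-1)u$ and $A'=1+(a-1)u_2$, so that $1\le A'\le A$. By (2) and the induction hypothesis,
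$$F_{u_1}(e)\le A^\gamma F_{u_1/A}(e),$$
$$F_{u_2}(\hat x_{k-1})\le (A')^\gamma F_{w_{k-1}}(y)\le A^\gamma F_{A'w_{k-1}/A}(y).$$
The two budgets on the right sum to at most $w_k$, because
$$Aw_k-u_1-A'w_{k-1}=u_1(aw_k-1-w_{k-1})+\big(1-u_1+(a-1)u_2\big)(w_k-w_{k-1})\ge0.$$
Adding the two bounds and applying (1) to $e\cup y$ gives
$$F_{u_1}(e)+F_{u_2}(\hat x_{k-1})\le A^\gamma F_{w_k}(e\cup y)=A^\gamma W_k.$$
By (1), maximizing the left side over $u_1+u_2=u$ gives (3). ■

All our lower bounds use one family of instances. The *chain* $H_k$ has robots $r_1,\dots,r_k$ and tasks $t_0,\dots,t_k$. Robot $r_j$ has the following options:

- *continue*, by taking $t_j$ at cost $X_j$;
- *exit*, by taking the shared task $t_0$ at cost $B_j$;
- if $j<k$, take $t_{j+1}$ at cost zero.

In $H_k$, robot $r_k$ must continue or exit. If it continues, the residual instance is $H_{k-1}$. If it exits, the others can finish at cost zero by using the third option.

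**Theorem 1:** The smallest ratio of a memoryless policy for $n$ robots is $\sqrt{\varphi_n}$ in the Gaussian model and $\varphi_n$ in the entropic model. Algorithm 1 attains it with
$$w_k=\varphi_n^{-1}+\varphi_n^{-2}+\dots+\varphi_n^{-k}.\tag{4}$$

*Proof:* Put $a=\varphi_n$. The schedule is increasing and satisfies $w_0=0$, $w_n=1$ and $1+w_{k-1}=aw_k$. Lemma 2 gives the upper bound.

For the lower bound, fix a policy and a chain in which $r_n$ is forbidden to exit. Let $k$ be the least index for which the policy continues in $H_k$. If $k>1$, the policy exits in $H_{k-1}$. Its outcome on $H_k$ therefore includes the costs $X_k$ and $B_{k-1}$, where $B_0=0$.

*Gaussian model.* Let $\alpha=\sqrt a$. Take $X_j\sim\mathcal N(0,a^{j-1}/C^2)$ and the constants $B_j=\alpha^jw_j$. The value of the policy on $H_k$ is at least
$$\alpha^{k-1}w_{k-1}+\alpha^{k-1}=\alpha\cdot\alpha^kw_k.$$
It suffices to show that $\mathrm{OPT}(H_k)\le\alpha^kw_k$. If $k<n$, exiting at once achieves this value. If $k=n$, letting every robot continue achieves $(1+a+\dots+a^{n-1})^{1/2}=\alpha^n$.

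*Entropic model.* Take $B_j=w_j$. Let $X_j$ equal $M\ge1$ with probability $e^{-qM}$ and zero otherwise. Then $F_1(X_j)\ge1$. Indeed, if $\lambda\le q$ then $q/\lambda\ge1$, and if $\lambda>q$ then $K_\lambda(X_j)\ge M(1-q/\lambda)\ge1-q/\lambda$. The value of the policy on $H_k$ is thus at least $w_{k-1}+1=aw_k$.

If $k<n$, then $\mathrm{OPT}(H_k)\le w_k$. For $k=n$, note that $K_\lambda(X_j)\to0$ as $M\to\infty$ for each fixed $\lambda<q$. Letting every robot continue then gives $\mathrm{OPT}(H_n)\le1+o(1)$. In either case the ratio is at least $a-o(1)$. ■

For plain replanning with Gaussian costs there is a stronger bound, in which only the safety margin $C\sigma$ is inflated. It does not depend on the ceiling used to convert payoffs to costs.

**Theorem 2:** For every $n\ge2$, plain replanning has ratio exactly $\sqrt2$ in the Gaussian model and exactly $2$ in the entropic model. Moreover, for independent Gaussian costs with means of any sign, some optimal assignment $x^*$ satisfies
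$$\mu(\hat x)+C\sigma(\hat x)\le\mu(x^*)+\sqrt2\,C\sigma(x^*)\quad\text{and}\quad\mu(\hat x)\le\mathrm{OPT}.\tag{5}$$

*Proof:* Lemma 2 with $w_k\equiv1$ and $a=2$ gives the upper bounds on the ratio.

For tightness use $H_2$ with $B_1=1-\eta$ and no exit for $r_2$. Let $X_1,X_2$ be $\mathcal N(0,1/C^2)$ in the Gaussian model, and the two-valued variables above in the entropic model. Robot $r_1$ exits, so the outcome has value at least $2-\eta$. Continuing twice has value $\sqrt2$ in the first model and $1+o(1)$ in the second. Let $\eta\to0$ and $M\to\infty$.

For (5), we show by induction that some optimal assignment $x_k^*$ of $I_k$ satisfies
$$F_u(\hat x_k)\le F_{1+u}(x_k^*)\qquad\text{for all }u\ge0.\tag{6}$$
The case $k=0$ is trivial. Let $e\cup y$ be the plan at step $k$, and let $z=x^*_{k-1}$. The difference $F_v(z)-F_v(y)$ is affine in $\sqrt v$ and nonpositive at $v=1$. There are two cases.

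- If $\sigma(z)\le\sigma(y)$, the difference is nonpositive for all $v\ge1$. Put $z'=y$.
- If $\sigma(z)>\sigma(y)$, the difference is nonpositive for all $v\le1$. By (1), $e\cup z$ is also optimal for $I_k$. Put $z'=z$.

In both cases $x_k^*=e\cup z'$ is optimal, and $F_u(\hat x_{k-1})\le F_{1+u}(z')$ for all $u\ge0$. Hence, for $u_1+u_2=u$,
$$F_{u_1}(e)+F_{u_2}(\hat x_{k-1})\le F_{u_1}(e)+F_{1+u_2}(z')\le F_{1+u}(x_k^*).$$
This proves (6) by (1). Taking $k=n$ with $u=1$ and $u=0$ gives (5). ■

We next compare these guarantees with two memoryless policies that are time consistent. The *nested* policy minimizes $\sum_{e\in x}F_1(e)$, which is the iterated one-step value-at-risk of independent costs. Under the *sophisticated* policy, $r_k$ minimizes the value-at-risk of the outcome on $I_k$, knowing that the later robots will do likewise. The conservatism of nesting is well known [10]. The following simple calculation measures it in our model.

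**Proposition 1:** In the Gaussian model, both of these policies have ratio exactly $\sqrt n$.

*Proof:* Let $N(I)=\min_x\sum_{e\in x}F_1(e)$. The Cauchy–Schwarz inequality gives $N(I)\le\sqrt n\,\mathrm{OPT}$. Since $F_1$ is subadditive, the nested policy has value at most $N(I)$. So does the sophisticated policy, by induction, because $r_k$ may choose its pair from a minimizer of $N(I_k)$.

Now take the chain with $X_j\sim\mathcal N(0,1/C^2)$ and $B_j=(1-\eta)j$. After an exit $N=0$, so both policies finish at cost zero. By induction on $k$, both evaluate exiting in $H_k$ at $(1-\eta)k$ and continuing at $1+(1-\eta)(k-1)$, so both exit. Their value on $H_n$ is $(1-\eta)n$, while continuing throughout has value $\sqrt n$. ■

Lemma 2 uses only one property of assignments: the unexecuted part of a plan remains feasible. It therefore also applies to the routing problem of [2].

**Corollary 1:** Consider a directed graph whose edge lengths are independent Gaussians with positive means, and a destination reachable from every vertex. There is a tree directed toward the destination whose path from each vertex has value-at-risk at most $\sqrt2$ times that of the best simple path. No smaller constant holds for all graphs.

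*Proof:* At each vertex $v$ other than the destination, choose the first edge $e=(v,v')$ of an optimal simple path. Then $\mathrm{OPT}(v)\ge\mu(e)+\mathrm{OPT}(v')>\mathrm{OPT}(v')$, so these edges form a tree. The induction in Lemma 2, with $w_k\equiv1$ and $a=2$, applies along each tree path.

For the lower bound take vertices $v_0,\dots,v_n$ with destination $v_0$. Add edges $v_j\to v_{j-1}$ of length $X_j$ and, for $1\le j<n$, edges $v_j\to v_0$ of length $B_j$. Use the Gaussian data of Theorem 1, and subdivide the parallel edge if desired. That proof shows that every tree loses a factor $\sqrt{\varphi_n}$ at some vertex. Adding a small positive constant to all means changes this factor arbitrarily little, and $\varphi_n\to2$. ■

*Remark 1 (computation):* If line 2 is solved within a factor $1+\eta$, the same induction gives (3) with an extra factor $(1+\eta)^k$. Nikolova [3] gives a fully polynomial approximation scheme for minimizing $\mu+C\sigma$ with nonnegative means whenever the linear problem is polynomially solvable. Taking $\eta$ of order $\delta/n$, a Gaussian ratio of $(1+\delta)\sqrt{\varphi_n}$ is achieved in time polynomial in the input size and $1/\delta$.

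*Remark 2 (square instances):* If robots and tasks are equal in number, as in [1], the last robot has no choice. Theorem 1 then holds as stated for teams of $n+1$ robots. For the upper bound, treat the last two pairs as a single step. For the lower bound, add to the chain a last robot that can do any task at cost zero.

## IV. Replanning with Non-Gaussian Costs

The entropic model covers general distributions through an upper bound on risk. We now consider CVaR, and then the chance constraint itself.

### A. Conditional Value-at-Risk

We use the standard formulas [17]
$$\mathrm{CVaR}_p(S)=\frac1\varepsilon\int_p^1\mathrm{VaR}_s(S)\,ds=\min_\tau\Big[\tau+\frac1\varepsilon\mathbb E(S-\tau)_+\Big],\tag{7}$$
where the minimum is attained at $\tau=\mathrm{VaR}_p(S)$. For $Z\ge0$ they imply
$$\mathrm{CVaR}_p(S+Z)\le\mathrm{CVaR}_p(S)+\mathbb EZ/\varepsilon.\tag{8}$$
Write $U\preceq U'$ if $\mathbb Eg(U)\le\mathbb Eg(U')$ for every nondecreasing convex $g$. This order is preserved by independent sums, and by (7) it implies $\mathrm{CVaR}_p(U)\le\mathrm{CVaR}_p(U')$.

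Take a Poisson process on $(0,\infty)$ with intensity $dv/v$, and let $D(J)$ be the sum of its points in an interval $J$. Then $\mathbb ED(J)$ is the length of $J$, and disjoint intervals give independent variables. The variable $D=D((0,1])$ has the Dickman distribution [18], with
$$\ln\mathbb Ee^{sD}=\int_0^1(e^{sv}-1)\,\frac{dv}{v}.\tag{9}$$
By scale invariance, $D((0,V])$ has the law of $VD$.

**Theorem 3:** For independent nonnegative costs with finite means and the criterion $\mathrm{CVaR}_p$, the supremum over $n$ of the ratio of plain replanning equals $\mathrm{CVaR}_p(D)$.

*Proof:* *Upper bound.* Let $V_k=\mathrm{OPT}(I_k)$, with $V_0=0$. Write the cost of the plan at step $k$ as $X_k+R_k$, where $X_k$ is the executed cost. Then $R_k$ is independent of $X_k$, and $\mathrm{CVaR}_p(R_k)\ge V_{k-1}$.

Let $\tau_k=\mathrm{VaR}_p(X_k+R_k)$, which lies in $[0,V_k]$. Define
$$Y_k=\min(X_k,\tau_k),\quad Z_k=X_k-Y_k,\quad m_k=\mathbb EY_k,\quad d_k=\mathbb EZ_k/\varepsilon.$$
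Since $R_k\ge0$,
$$(X_k+R_k-\tau_k)_+=Z_k+\big(R_k-(\tau_k-Y_k)\big)_+.$$
By (7), $\mathbb E(R_k-s)_+\ge\varepsilon(V_{k-1}-s)$ for every real $s$. Conditioning on $Y_k$, we obtain
$$V_k=\tau_k+\tfrac1\varepsilon\mathbb E(X_k+R_k-\tau_k)_+\ge V_{k-1}+m_k+d_k.\tag{10}$$

Split $(V_{k-1},V_k]$ into $J_k=(V_k-m_k,V_k]$ and the remaining interval $J_k'$. We claim that $Y_k\preceq D(J_k)$. This is trivial if $m_k=0$.

Otherwise, $J_k$ contains no Poisson point with probability $\exp(-\int_{J_k}dv/v)=1-m_k/V_k$. Since $\mathbb ED(J_k)=m_k$, the mean of $D(J_k)$ given that $J_k$ contains a point is exactly $V_k$. Let $U_k$ equal $V_k$ on that event and zero off it. Jensen's inequality gives $U_k\preceq D(J_k)$. Also $Y_k\preceq U_k$, because $Y_k$ takes values in $[0,V_k]$ and has mean $m_k$, and a convex function lies below its chord. This proves the claim.

By (10), $J_k'$ has length at least $d_k$, so Jensen's inequality also gives $d_k\preceq D(J_k')$. The executed pairs and the thresholds $\tau_k$ are not random, so the $Y_k$ are independent. Summing,
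$$\sum_k(Y_k+d_k)\preceq D((0,V_n]).$$
Together with (8), this yields
$$\mathrm{CVaR}_p\Big(\sum_kX_k\Big)\le\mathrm{CVaR}_p\Big(\sum_k(Y_k+d_k)\Big)\le V_n\,\mathrm{CVaR}_p(D).$$

*Lower bound.* For small $\delta>0$ let $n=\lceil\delta^{-2}\rceil$ and $v_k=(1+\delta)^{k-n}$. In the chain, let $B_k$ equal $v_k$ with probability $\varepsilon$, and let $X_k$ equal $v_{k-1}$ with probability $\delta-\delta^2$. Both are zero otherwise. Exiting at once shows that $\mathrm{OPT}(H_n)\le v_n=1$.

Let $k\ge2$. Every assignment of $H_k$ in which $r_k$ exits has value at least $v_k$. Taking $\tau=v_{k-1}$ in (7) gives
$$\mathrm{CVaR}_p(X_k+B_{k-1})\le v_{k-1}(1+\delta-\delta^2)<v_k.$$
Postponing the exit is therefore strictly better at every such step. Plain replanning pays at least $T_\delta=X_2+\dots+X_n$.

Since $\delta=(v_k-v_{k-1})/v_{k-1}$, for each $s>0$ we have
$$\ln\mathbb Ee^{-sT_\delta}=(1+O(\delta))\sum_{k=2}^n\frac{e^{-sv_{k-1}}-1}{v_{k-1}}\,(v_k-v_{k-1}).$$
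As $\delta\to0$, the mesh and $v_1$ tend to zero, so this Riemann sum converges to $\ln\mathbb Ee^{-sD}$ by (9). Hence $T_\delta\to D$ in distribution, and the quantiles converge almost everywhere. Fatou's lemma in (7) gives $\liminf\mathrm{CVaR}_p(T_\delta)\ge\mathrm{CVaR}_p(D)$. ■

The Dickman tail satisfies $\ln\mathbb P(D>s)\sim-s\ln s$ [18], [19]. The ratio in Theorem 3 thus grows like $q/\ln q$ as $p\to1$. A different memoryless policy avoids this growth. Its score treats small and large costs separately, as in [20], and its analysis uses the stopping argument of Hoffmann-Jørgensen [21].

**Theorem 4:** For independent nonnegative costs with finite means, there is a memoryless policy whose $\mathrm{CVaR}_p$ ratio is at most $18$ for every $n$ and every $p\in(1/2,1)$.

*Proof:* For $\tau>0$ let $\lambda=q/(4\tau)$, and define
$$\psi_\tau(X)=K_\lambda(\min(X,\tau))+\tfrac1\varepsilon\mathbb E(X-\tau)_+,\qquad G(x)=\inf_{\tau>0}\Big[4\tau+\sum_{e\in x}\psi_\tau(X_e)\Big].$$
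The policy is plain replanning for the criterion $G$. We show that $\mathrm{CVaR}_p(S_x)\le G(x)\le9\,\mathrm{CVaR}_p(S_x)$, and that replanning loses at most a factor $2$ in $G$.

*Comparison with CVaR.* Let $S'=\sum_{e\in x}\min(X_e,\tau)$. Since CVaR is at most EVaR, $\mathrm{CVaR}_p(S')\le K_\lambda(S')+4\tau$. With (8), this gives $\mathrm{CVaR}_p(S_x)\le G(x)$.

Conversely, let $\tau>\mathrm{VaR}_p(S_x)$. We claim that $\mathbb P(S'>(2j-1)\tau)\le\varepsilon^j$ for $j\ge1$. The case $j=1$ is clear. When the partial sums of $S'$ first exceed $(2j-1)\tau$, they are at most $2j\tau$. The later summands are independent of the earlier ones and total more than $\tau$ with probability at most $\varepsilon$. The claim follows by induction.

Thus $S'$ is stochastically dominated by $(2L+1)\tau$, where $L$ is geometric with $\mathbb P(L\ge j)=\varepsilon^j$ for $j\ge0$. Since $\mathbb Ee^{2\lambda\tau L}=1+\sqrt\varepsilon\le2\le e^q$, we get $K_\lambda(S')\le\tau+q/\lambda=5\tau$. Also $\sum_e(X_e-\tau)_+\le(S_x-\tau)_+$. Therefore $G(x)\le9\tau+\mathbb E(S_x-\tau)_+/\varepsilon$. Letting $\tau$ decrease to $\mathrm{VaR}_p(S_x)$ gives $G(x)\le9\,\mathrm{CVaR}_p(S_x)$.

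*Loss from replanning.* The score $\psi_\tau$ is nonincreasing in $\tau$. To see this, let $\tau<\tau'$ and $\lambda'=q/(4\tau')<\lambda$. The logarithm is 1-Lipschitz on $[1,\infty)$, and $e^{\lambda'\tau'}\le1/\varepsilon$. Hence
$$K_{\lambda'}(\min(X,\tau'))-K_{\lambda'}(\min(X,\tau))\le\tfrac1\varepsilon\,\mathbb E\big[(X-\tau)_+-(X-\tau')_+\big].$$
Since $K_{\lambda'}\le K_\lambda$, it follows that $\psi_{\tau'}\le\psi_\tau$.

Let $W_k$ be the minimum of $G$ on $I_k$, and let $e_k$ be the executed pair. Scores are nonnegative, so $0=W_0\le W_1\le\dots\le W_n$. Fix $T>W_n/4$. The infimum defining $W_k$ may be restricted to $\tau\le T$, which gives $W_k\ge\psi_T(X_{e_k})+W_{k-1}$. Summing over $k$ yields $G(\hat x)\le4T+W_n$. Letting $T$ decrease to $W_n/4$ gives $G(\hat x)\le2W_n$. ■

### B. The Chance Constraint

For value-at-risk itself, some assumption on the shape of the distributions is necessary.

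**Theorem 5:** Let the criterion be $\mathrm{VaR}_p$, with independent nonnegative costs and $n\ge2$.

(a) No memoryless policy has a finite ratio, even if each cost takes at most two values.

(b) If each cost is constant or has a log-concave density, the entropic version of Algorithm 1 with schedule (4) has ratio at most $4\varphi_n<8$.

*Proof:* (a) Use $H_2$ with $B_1=1$ and no exit for $r_2$. Let $X_1,X_2$ equal $M$ with probability $\varepsilon$ and zero otherwise. Since $\mathrm{OPT}(H_1)=0$, a policy with finite ratio must continue in $H_1$. On $H_2$ it then pays $X_1+X_2$, whose value-at-risk is at least $M$ because $p^2<p$. The alternative $X_2+B_1$ has value-at-risk $1$, and $M$ is arbitrary.

(b) Log-concavity is preserved by convolution and passes from a density to its survival function [22]. By Theorem 1 and $\mathrm{VaR}_p\le\mathrm{EVaR}_p$, it suffices to prove $\mathrm{EVaR}_p(S)\le4v$, where $S\ge0$ has a log-concave density and $v=\mathrm{VaR}_p(S)$. The constant case is trivial.

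The concave function $\ln\mathbb P(S>s)$ equals $0$ at $s=0$ and $-q$ at $s=v$. Hence $\mathbb P(S>s)\le e^{-qs/v}$ for $s\ge v$. With $\lambda=2q/(3v)$,
$$\mathbb Ee^{\lambda S}\le e^{\lambda v}+\int_v^\infty\lambda e^{\lambda s-qs/v}\,ds=e^{\lambda v}(1+2\varepsilon)\le e^{\lambda v+q}.$$
Thus $\mathrm{EVaR}_p(S)\le v+2q/\lambda=4v$. ■

## V. Numerical Values

The following Gaussian worst-case ratios are evaluated from Theorems 1 and 2 and Proposition 1. They do not depend on $p$.

| Robots | Schedule (4) | Plain replanning | Nested or sophisticated |
|---|---|---|---|
| 2 | 1.272 | 1.414 | 1.414 |
| 3 | 1.356 | 1.414 | 1.732 |
| 4 | 1.388 | 1.414 | 2 |
| 100 | 1.414 | 1.414 | 10 |

For four robots and $p=0.95$, the optimal schedule solves successive CC-LAPs at confidence levels $0.950$, $0.943$, $0.928$ and $0.882$. Most of the correction falls on the last robots. In the example of Section I, the second robot values its random task at $1.29$ and keeps the optimal plan.

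For CVaR at $p=0.95$, the entropic bound with $\lambda=2$ and (9) give $\mathrm{CVaR}_p(D)<3.4$. The guarantee of Theorem 4 improves on Theorem 3 only when $p$ is extremely close to one.

## VI. Conclusion

With independent Gaussian costs of nonnegative mean, re-solving a chance constrained assignment after every commitment loses at most a factor $\sqrt2$. An explicit confidence schedule reduces this to $\sqrt{\varphi_n}$, and no deterministic memoryless policy does better. We also found the exact price of replanning for entropic value-at-risk and CVaR with independent nonnegative costs. Our analysis assumes a commitment order that does not depend on realized costs, and it compares against the best fixed assignment. The optimal memoryless constants for CVaR and for log-concave value-at-risk remain open, as does the benefit of randomization.
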